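# Sharp Asymptotics of Average Case $L_\infty$-Approximation from Noisy Function Values

Claude

*Autonomous unpublished manuscript*

We study the approximation of functions distributed according to the $r$-fold Wiener measure from $n$ values observed with Gaussian noise of variance $\sigma^2>0$. Plaskota found the order of the $n$th minimal average error in the uniform norm. We determine this error up to a factor $1+O(n^{-1/(2r+2)})$, by showing that it matches the average norm of an explicit random Fourier series. The comparison is non-asymptotic, holds for all $L_q$-norms and all moments, and allows adaptive observations. For the uniform norm it gives the asymptotic constant, the lower order terms, and a Gumbel law for the optimal error. For $r\ge2$ it gives a complete asymptotic expansion. The smoothing spline with equidistant observations attains these expansions.

## 1. INTRODUCTION AND MAIN RESULT

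When a random function is recovered from noisy values, many choices of sample points and algorithms give the optimal rate of convergence. To decide which of them are best, one needs the minimal error itself, and hence a lower bound that loses nothing for any choice of points.

We work in the setting of Plaskota [11]. The function $f$ is distributed according to the $r$-fold Wiener measure on $C^r([0,1])$, $r\ge0$. It is thus a centered Gaussian process with covariance
$$
\int_0^1\frac{(s-u)_+^r(t-u)_+^r}{(r!)^2}\,du .
$$
Information $N$ with points $t_1,\dots,t_n\in[0,1]$ provides the data $y_i=f(t_i)+x_i$. The $x_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$. For $1\le p<\infty$ and $1\le q\le\infty$, put
$$
e_q^p(r,\sigma;\varphi,N)=\big(\mathbb E\|f-\varphi(y)\|_q^p\big)^{1/p},\qquad
e_q^p(r,\sigma;n)=\inf_{N,\varphi}e_q^p(r,\sigma;\varphi,N),
$$
where $N$ uses at most $n$ observations and $\varphi$ is any measurable approximation.

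The main theorem of [11] states that, for $\sigma>0$,
$$
e_\infty^p(r,\sigma;n)\asymp\Big(\frac{\sigma}{\sqrt n}\Big)^{(2r+1)/(2r+2)}\ln^{1/2}n. \tag{1}
$$
For $r=0$ and $p=1$, that paper places the ratio of the two sides asymptotically between $1/2$ and $\sqrt2$. The orders for $q<\infty$ are due to Plaskota [9] and Ritter [13]. We know of no later publication that determines the constant in (1).

Sharp constants for the uniform norm are known for exact data and $r=0$, see Ritter [12], and for noisy data in the worst case over Hölder classes, see Korostelev [5] and Donoho [3]. For regular or independent random sample points, splines and posterior distributions have been described through equivalent kernels by Silverman [15], Le Gratiet and Garnier [7], and Yang, Bhattacharya, and Pati [16]. The series (2) below is suggested by these descriptions, which do not give lower bounds over all sample points.

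Define
$$
T=\Big(\frac n{\sigma^2}\Big)^{1/(2r+2)},\qquad \varepsilon=\frac1T+\frac Tn .
$$
Then $T^{-(r+1/2)}=(\sigma/\sqrt n)^{(2r+1)/(2r+2)}$, and $\varepsilon=O(n^{-1/(2r+2)})$ for fixed $\sigma$. Let $\psi_0=1$, $\psi_j(t)=\sqrt2\cos2\pi jt$, and $\psi_{-j}(t)=\sqrt2\sin2\pi jt$ for $j\ge1$. With independent $\xi_j\sim\mathcal N(0,1)$, set
$$
S_T(t)=\sum_{j\in\mathbb Z}\frac{\xi_j\,\psi_j(t)}{\sqrt{T^{2r+2}+(2\pi j)^{2r+2}}},\qquad
s_q^p(T)=\big(\mathbb E\|S_T\|_q^p\big)^{1/p}. \tag{2}
$$
The series converges uniformly with probability one. We also need the quantities
$$
v=\frac1{(2r+2)\sin\frac{\pi}{2r+2}},\qquad
\theta=\begin{cases}2\sqrt{(\ln T)/\pi},& r=0,\\[1mm]
\dfrac1\pi\Big(\sin\frac{\pi}{2r+2}\Big/\sin\frac{3\pi}{2r+2}\Big)^{1/2},& r\ge1.\end{cases}
$$
Let $\Gamma$ have the Gumbel distribution function $\exp(-e^{-x})$. Its mean is Euler's constant $\gamma$. Put
$$
E_p(T)=T^{-(r+1/2)}\sqrt{2v}\,\Big(\mathbb E\big(\ln(\theta T)+\Gamma\big)_+^{p/2}\Big)^{1/p}.
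$$
Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line.

**MAIN THEOREM.** (i) *If $\varepsilon\le c$, then for all $1\le p<\infty$ and $1\le q\le\infty$,*
$$
(1-C/T)\,s_q^p(T)\le e_q^p(r,\sigma;n)\le(1+C\varepsilon)\,s_q^p(T).
$$

(ii) *For fixed $\sigma>0$ and $p$ we have $e_\infty^p(r,\sigma;n)=E_p(T)(1+\rho_n)$, where $\rho_n=o(1/\ln n)$ for all $r\ge0$, and $\rho_n=O(n^{-c})$ for $r\ge2$. In particular, for all $r\ge0$,*
$$
e_\infty^p(r,\sigma;n)=\Big(\frac{\sigma}{\sqrt n}\Big)^{(2r+1)/(2r+2)}
\left(\frac{\ln(\theta T)+\gamma+o(1)}{(r+1)\sin\frac{\pi}{2r+2}}\right)^{1/2}. \tag{3}
$$

Thus the ratio of the two sides of (1) converges to
$$
\frac1{(r+1)\sqrt{2\sin\frac{\pi}{2r+2}}},
$$
which equals $1/\sqrt2$ for $r=0$. For $r\ge2$, expanding $E_p(T)$ gives all further terms in powers of $1/\ln(\theta T)$. For instance, the $o(1)$ in (3) is then
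$$
\frac{(p-2)\pi^2}{24\ln(\theta T)}+O(\ln^{-2}T).
$$

Sections 2 and 3 prove part (i), in the stronger form of inequalities between error distributions. Section 4 proves part (ii). In Section 5 we treat equidistant observations and obtain the limit law of the optimal error. Finite $q$ and variable $\sigma$ are discussed in remarks.

## 2. THE UPPER BOUND

We begin with standard facts on Gaussian processes. For real random variables, $U\preceq V$ means that $\mathbb P(U>u)\le\mathbb P(V>u)$ for all $u$.

For a centered continuous Gaussian process $Y$, let $B(Y)$ be the unit ball of its reproducing kernel Hilbert space. If $Y$ is restricted, reparametrized, or multiplied by a function, then $B(Y)$ is transformed in the same way. The variance of a linear functional of $Y$ is the supremum of its square over $B(Y)$. Anderson's inequality, see [1, Sects. 2.8 and 3.3], states that $\|Y\|\preceq\|Y+h\|$ for every deterministic $h$ and every continuous seminorm, and implies that
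$$
B(Y)\subset b\,B(Z)\quad\Longrightarrow\quad\|Y\|\preceq b\,\|Z\|. \tag{4}
$$

Let $k=r+1$. We write $\|\cdot\|_{q,I}$ for the norm of $L_q(I)$, and
$$
P_I(g)=\int_I\big((g^{(k)})^2+g^2\big).
$$
On intervals $I$ of length between $1$ and $2$, the Sobolev interpolation inequality gives, for each $\eta>0$,
$$
\sum_{j<k}\sup_I|g^{(j)}|^2\le\eta\int_I(g^{(k)})^2+C_\eta\int_Ig^2. \tag{5}
$$
Summing over subintervals, we get
$$
\sum_{j\le k}\int_I(g^{(j)})^2\le CP_I(g)\qquad\text{whenever }|I|\ge1. \tag{6}
$$

Given the data, $f$ is Gaussian. Its conditional mean is the smoothing spline $\varphi_{\rm spl}(y)$, which minimizes
$$
\sigma^2\int_0^1(h^{(k)})^2+\sum_i(y_i-h(t_i))^2
$$
over $h\in W_2^k(0,1)$ with $h(0)=\dots=h^{(r)}(0)=0$; see [10, Chap. 3]. Its conditional covariance is the reproducing kernel of the same space with the squared norm $\int_0^1(h^{(k)})^2+\sigma^{-2}\sum_ih(t_i)^2$.

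We rescale by $h(t)=T^{-(r+1/2)}g(Tt)$. For a finite measure $\mu$ on $[0,T]$, let $Z_\mu$ be the centered Gaussian process whose Hilbert space and squared norm are
$$
H=\{g\in W_2^k(0,T):g(0)=\dots=g^{(r)}(0)=0\},\qquad
Q_\mu(g)=\int_0^T(g^{(k)})^2+\int g^2\,d\mu .
$$
It has continuous paths, since its covariance is dominated by that of the $r$-fold Wiener process. As $\sigma^{-2}T^{-(2r+1)}=T/n$, we have, conditionally on $y$,
$$
f-\varphi_{\rm spl}(y)\overset d=T^{-(r+1/2)}Z_\mu(T\,\cdot),\qquad \mu=\frac Tn\sum_i\delta_{Tt_i}. \tag{7}
$$

Similarly, let $X_L(s)=L^{r+1/2}S_L(s/L)$. Its Hilbert space consists of the $L$-periodic functions that are locally in $W_2^k$, with squared norm $P_{[0,L]}$. Suppose that $T\ge4$ and $|L-T|\le2$. The coefficients of $S_L$ and $S_T$ then differ by factors of at most $1+C/T$, so (4) gives
$$
\|X_L\|_{q,[0,L]}\preceq(1+C/T)\|X_T\|_{q,[0,T]},\qquad
\|X_T\|_{q,[0,T]}\preceq(1+C/T)\|X_L\|_{q,[0,L]}. \tag{8}
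$$

The first lemma allows us to replace densities by points.

**LEMMA 1.** *Let $T\ge1$, and let $\mu,\nu$ be measures on $[0,T]$ of equal mass with $|(\mu-\nu)([0,s])|\le T/n$ for all $s$. Then*
$$
|Q_\mu(g)-Q_\nu(g)|\le C\,\frac Tn\,P_{[0,T]}(g),\qquad g\in H.
$$

*Proof.* Integration by parts shows that the difference equals $-\int_0^T2g(s)g'(s)\,(\mu-\nu)([0,s])\,ds$. Now use $2|gg'|\le g^2+(g')^2$ and (6). ∎

To compare $Z_\mu$ with a periodic process, we have to continue functions from $H$ beyond the free endpoint $T$. Stretching the argument near $T$ reduces the highest derivative enough to pay for this continuation. Let
$$
w(s)=e^{s-T},\qquad\tau(s)=\int_0^s(1+w(u))\,du,\qquad0\le s\le T.
$$

**LEMMA 2.** *There is $A=A(r)>0$ with the following property. For $T\ge1$ and $g\in H$ there is a $(T+2)$-periodic function $G$, locally in $W_2^k$, such that $G\circ\tau=g$ and*
$$
P_{[0,T+2]}(G)\le\int_0^T(g^{(k)})^2+\int_0^T(1+Aw)g^2 .
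$$

*Proof.* Put $G=g\circ\tau^{-1}$ on $[0,\tau(T)]$. Since $w'=w$ and $0<w\le1$, the chain rule gives
$$
G^{(k)}\circ\tau=(1+w)^{-k}g^{(k)}+R,\qquad|R|\le Cw\sum_{j<k}|g^{(j)}|.
$$
We use $(a+b)^2\le(1+w/2)a^2+(1+2/w)b^2$ and $(1+w/2)(1+w)^{1-2k}\le1-w/4$ to obtain
$$
(1+w)(G^{(k)}\circ\tau)^2\le(1-w/4)(g^{(k)})^2+Cw\sum_{j<k}(g^{(j)})^2 .
$$

The interval $[\tau(T),T+2]$ has length between $1$ and $2$. On it, let $G$ be the Hermite polynomial of degree at most $2k-1$ whose derivatives of orders $0,\dots,k-1$ match those already defined at $\tau(T)$ and vanish at $T+2$. Its contribution to $P_{[0,T+2]}(G)$ is at most $C\sum_{j<k}g^{(j)}(T)^2$. Because $g\in H$, the periodic extension of $G$ is locally in $W_2^k$. Altogether,
$$
P_{[0,T+2]}(G)\le\int_0^T\Big(1-\frac w4\Big)(g^{(k)})^2+\int_0^T(1+w)g^2
+C\sum_{j<k}\Big(\int_0^Tw\,(g^{(j)})^2+g^{(j)}(T)^2\Big).
$$

Divide $[0,T]$ into intervals of length between $1$ and $2$. On each of them $w$ varies by a factor of at most $e^2$, and $w(T)=1$. Hence (5), with $\eta$ small enough, bounds the last term by $\frac14\int_0^Tw(g^{(k)})^2+C\int_0^Twg^2$. The lemma follows. ∎

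Let $N_n^*$ be the information whose $i$th point is the $(i/n)$-quantile of the probability density proportional to $1+Ae^{-T(1-t)}$ on $[0,1]$. It does not depend on $p$ or $q$.

**THEOREM 1.** *If $\varepsilon\le c$, then the smoothing spline based on $N_n^*$ satisfies*
$$
\|f-\varphi_{\rm spl}(y)\|_q\preceq(1+C\varepsilon)\|S_T\|_q,\qquad1\le q\le\infty.
$$

*Proof.* Let $\nu$ have density $\beta(1+Aw)$ on $[0,T]$, with $\beta$ chosen so that the mass is $T$. Then $T/(T+A)\le\beta\le1$ and $Q_\nu\ge\beta P_{[0,T]}$. Let $\mu$ correspond to $N_n^*$ as in (7). Lemma 1 gives $Q_\mu\ge(1-CT/n)Q_\nu$. For $g$ and $G$ as in Lemma 2, we therefore have
$$
P_{[0,T+2]}(G)\le\beta^{-1}Q_\nu(g)\le(1+C\varepsilon)Q_\mu(g).
$$
It follows that $B(Z_\mu)\subset(1+C\varepsilon)B(X_{T+2}\circ\tau)$. By (4) and $\tau'\ge1$,
$$
\|Z_\mu\|_{q,[0,T]}\preceq(1+C\varepsilon)\|X_{T+2}\circ\tau\|_{q,[0,T]}\le(1+C\varepsilon)\|X_{T+2}\|_{q,[0,T+2]}.
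$$
It remains to apply (8) and (7). ∎

Taking $p$th moments gives the upper bound in part (i) of the Main Theorem.

## 3. THE LOWER BOUND

We average over translations. Averaging a convex invariant criterion is a classical method in experimental design, see Kiefer [4]. Here neither the interval nor the Wiener measure is invariant. We therefore pass to a subspace built from periodic functions, and average the whole form $Q_\mu$, including the part that comes from the Wiener measure.

We use the strong B-theorem of Cordero-Erausquin, Fradelizi, and Maurey [2]. It states that, for the standard Gaussian measure $\mathcal G$ on $\mathbb R^d$ and a symmetric convex set $K$, the function
$$
(z_1,\dots,z_d)\mapsto\mathcal G\big(\operatorname{diag}(e^{z_1},\dots,e^{z_d})K\big)
$$
is log-concave. The second assertion of the next lemma is a direct consequence of their result.

**LEMMA 3.** *Let $V$ be a finite dimensional normed space. For a positive definite quadratic form $Q$ on $V$, let $Y_Q$ have density proportional to $e^{-Q/2}$. Then $Q\mapsto\mathbb E\|Y_Q\|^p$ is convex for $p\ge1$, and $Q\mapsto\ln\mathbb P(\|Y_Q\|\le u)$ is concave for $u>0$.*

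*Proof.* Given $Q_0$ and $Q_1$, choose coordinates in which $Q_0=\sum z_i^2$ and $Q_1=\sum a_iz_i^2$. For $Q_t=(1-t)Q_0+tQ_1$, $0\le t\le1$, the vector $Y_{Q_t}$ is distributed as $(d_i(t)\xi_i)_i$, where $d_i(t)=(1-t+ta_i)^{-1/2}$.

The function $(d_i)_i\mapsto\mathbb E\|(d_i\xi_i)_i\|^p$ is convex, and it is even in each variable. Hence it is nondecreasing in each $d_i\ge0$. Since each $d_i(t)$ is convex in $t$, the first assertion follows.

Let $K$ be the ball of radius $u$. Since $1-t+ta_i\ge a_i^t$, inequality (4) and the B-theorem give
$$
\mathbb P(Y_{Q_t}\in K)\ge\mathcal G\big(\operatorname{diag}(a_i^{t/2})K\big)\ge\mathbb P(Y_{Q_0}\in K)^{1-t}\,\mathbb P(Y_{Q_1}\in K)^t.\qquad∎
$$

In the next theorem information may be *adaptive*. This means that each point, and the decision to stop, may depend measurably on the earlier data.

**THEOREM 2.** *Let $T\ge4$ and $1\le q\le\infty$. For any adaptive information with at most $n$ observations and any $\varphi$,*
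$$
\|S_T\|_q\preceq(1+C/T)\,\|f-\varphi(y)\|_q .
$$
*If only the expected number of observations is at most $n$, then still*
$$
s_q^p(T)\le(1+C/T)\big(\mathbb E\|f-\varphi(y)\|_q^p\big)^{1/p},\qquad1\le p<\infty.
$$

*Proof.* As a function of $f$, the likelihood is proportional to $\exp(-\sum_i(y_i-f(t_i))^2/(2\sigma^2))$, whether or not the information is adaptive. So (7) holds conditionally on $y$, with $\mu$ formed from the points actually used. Let $m$ be the mass of $\mu$. Then $m\le T$ in the first case, and $\mathbb Em\le T$ in the second. By Anderson's inequality, conditionally on $y$,
$$
T^{-(r+1/2)-1/q}\|Z_\mu\|_{q,[0,T]}\preceq\|f-\varphi(y)\|_q. \tag{9}
$$

Fix $\mu$ and put $L=T-1$. Let $V$ be the space of trigonometric polynomials of period $L$ and degree at most $J$, with the norm $\|\cdot\|=\|\cdot\|_{q,[0,L]}$. Fix a smooth function $0\le\chi\le1$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. For $g\in V$ we have $\chi g\in H$, and we set
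$$
Q(g)=Q_\mu(\chi g).
$$
Since $\chi=1$ on the full period $[1,T]$, the form $Q$ is positive definite and $\|g\|\le\|\chi g\|_{q,[0,T]}$. Moreover, $B(\chi Y_Q)\subset B(Z_\mu)$. Hence
$$
\|Y_Q\|\preceq\|Z_\mu\|_{q,[0,T]}. \tag{10}
$$

Let $Q^a(g)=Q(g(\cdot+a))$ and $\bar Q=L^{-1}\int_0^LQ^a\,da$. Translations are isometries of $V$, so the distribution of $\|Y_{Q^a}\|$ does not depend on $a$. The second assertion of Lemma 3 and Jensen's inequality give
$$
\|Y_{\bar Q}\|\preceq\|Y_Q\|. \tag{11}
$$

We now estimate $\bar Q$. In $Q^a(g)$, the integral of the squared $k$th derivative over $[1,T]$ equals $\int_0^L(g^{(k)})^2$. The integral over $[0,1]$ is at most $CP_{[a,a+1]}(g)$, by Leibniz' rule and (6). The remaining term is at most $\int g(s+a)^2\,\mu(ds)$. Averaging over $a$, we get
$$
\bar Q(g)\le R_m(g):=\int_0^L(g^{(k)})^2+\frac CL\,P_{[0,L]}(g)+\frac mL\int_0^Lg^2 .
$$
Together with (4), (10), and (11), this yields
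$$
\|Y_{R_m}\|\preceq\|Z_\mu\|_{q,[0,T]}. \tag{12}
$$

The form $R_m$ depends on $\mu$ only through its mass, and it is affine and increasing in $m$. If $m\le T$, we may therefore replace $R_m$ by $R_T$ in (12). If $\mathbb Em\le T$, the first assertion of Lemma 3 shows that the average over $y$ of the $p$th moment of $\|Y_{R_m}\|$ is at least $\mathbb E\|Y_{R_T}\|^p$.

Finally, $R_T\le(1+C/T)P_{[0,L]}$, and the Gaussian element of $V$ associated with $P_{[0,L]}$ is the $J$th partial sum $X_{L,J}$ of $X_L$. Thus $\|X_{L,J}\|\preceq(1+C/T)\|Y_{R_T}\|$. No constant depends on $J$. We let $J\to\infty$, using Fatou's lemma for the moments, and both claims follow from (8) and (9). ∎

This completes the proof of part (i) of the Main Theorem.

*Remark 1.* The process $X_T$ is stationary with variance
$$
\frac1T\sum_{j\in\mathbb Z}\frac1{1+(2\pi j/T)^{2k}}=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{1+\omega^{2k}}+O(1/T)=v+O(1/T).
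$$
Hence part (i) also gives the sharp constants for $p=q<\infty$:
$$
e_q^q(r,\sigma;n)=\sqrt v\,\big(\mathbb E|\xi_0|^q\big)^{1/q}\Big(\frac\sigma{\sqrt n}\Big)^{(2r+1)/(2r+2)}(1+O(\varepsilon)).
$$
For $r=0$ and $q=2$ the main term is $(\sigma/(2\sqrt n))^{1/2}$. This is the value found in [9] for equidistant points.

*Remark 2.* The term $C/T$ in part (i) cannot in general be replaced by $o(1/T)$. Take $r=0$ and $p=q=2$, and let $\nu$ be Lebesgue measure on $[1,T]$ plus a unit mass at $T$. Minimizing $Q_\nu(g)$ subject to $g(s)=1$ shows that $Z_\nu(s)$ has variance $s(2-s)/2$ for $s\le1$, and $1/2$ for $s\ge1$. So $\mathbb E\|Z_\nu\|_{2,[0,T]}^2=T/2-1/6$.

We have $P_{[0,T]}\le2Q_\nu$ on $H$, and $s_2^2(T)^2=\coth(T/2)/(2T)\ge1/(2T)$. Sampling at the quantiles of $\nu$ and using Lemma 1, we obtain
$$
\big(e_2^2(0,\sigma;n)/s_2^2(T)\big)^2\le\Big(1-\frac1{3T}\Big)\Big(1+\frac C{\sigma^2T}\Big).
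$$
For a large fixed $\sigma$ this is at most $1-1/(4T)$.

## 4. THE EXPLICIT FORMULA

Let $X$ be the centered stationary Gaussian process on $\mathbb R$ with spectral density $(2\pi)^{-1}(1+\omega^{2k})^{-1}$. Its Hilbert space is $W_2^k(\mathbb R)$ with squared norm $P_{\mathbb R}$. From
$$
\int_0^\infty\frac{\omega^{j-1}}{1+\omega^{2k}}\,d\omega=\frac{\pi}{2k\sin(j\pi/(2k))},\qquad0<j<2k,
$$
we see that $X$ has variance $v$. Its correlation function is $\rho(t)=e^{-|t|}$ for $r=0$. For $r\ge1$ it satisfies $\rho(t)=1-\pi^2\theta^2t^2/2+o(t^2)$. Put $\bar X=X/\sqrt v$, $\Psi(u)=\mathbb P(\xi_0>u)$, and
$$
\Lambda(u)=\begin{cases}\sqrt{2/\pi}\;u\,e^{-u^2/2},&r=0,\\ \theta\,e^{-u^2/2},&r\ge1.\end{cases}
$$

We use two classical results for a continuous centered stationary Gaussian process with unit variance and a positive spectral density. In both, $h>0$ is fixed and $u\to\infty$.

First, suppose that $\rho(t)=1-b|t|^\alpha+o(|t|^\alpha)$. Pickands' theorem [6, Chap. 12] states that the probability of exceeding $u$ on $[0,h]$ is asymptotic to $h\,b^{1/\alpha}H_\alpha u^{2/\alpha}\Psi(u)$, where $H_1=1$ and $H_2=\pi^{-1/2}$. In our case this reads
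$$
\mathbb P\big(\max_{[0,h]}\bar X>u\big)=\tfrac12h\Lambda(u)(1+o(1)). \tag{13}
$$

Second, suppose that the fourth spectral moment is finite. Piterbarg [8] showed that the same probability equals $\Psi(u)+\frac h{2\pi}\sqrt{-\rho''(0)}\,e^{-u^2/2}+O(e^{-(1/2+\delta)u^2})$ for some $\delta>0$. The moment is finite for $r\ge2$, and then
$$
\mathbb P\big(\max_{[0,h]}\bar X>u\big)=\Psi(u)+\tfrac12h\Lambda(u)+O(e^{-(1/2+\delta)u^2}). \tag{14}
$$

The usual double sum argument extends these formulas to long intervals. Let $p_m(u)=\mathbb P(\max_{[0,m]}|\bar X|>u)$.

**LEMMA 4.** *There are $\delta>0$ and a function $\zeta$ with $\zeta(u)\to0$ as $u\to\infty$ such that, for $u\ge1$ and integers $m\ge2$,*
$$
\Big|\frac{p_m(u)}{m\Lambda(u)}-1\Big|\le\zeta(u)+\frac Cm+Cm\,e^{-\delta u^2}.
$$
*For $r\ge2$ one can take $\zeta=0$.*

*Proof.* Let $A_i$ be the event that $|\bar X|$ exceeds $u$ on $[i-1,i]$. Since $X$ has a spectral density, $\sup_{|t|\ge1}|\rho(t)|<1$ and $\inf\rho>-1$.

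Suppose $|i-j|\ge2$. On $A_i\cap A_j$, one of the four fields $\pm\bar X(s)\pm\bar X(t)$ exceeds $2u$ on $[i-1,i]\times[j-1,j]$. Uniformly in $i$ and $j$, these fields have bounded expected suprema, and variances bounded by a constant less than $4$. The Gaussian concentration inequality therefore gives
$$
\mathbb P(A_i\cap A_j)\le Ce^{-(1/2+\delta)u^2}
$$
for some $\delta>0$. Applied to $\bar X(s)-\bar X(t)$, it gives the same bound for the probability that $\bar X$ both exceeds $u$ and falls below $-u$ on $[0,2]$. Hence
$$
p_h(u)=2\,\mathbb P\big(\max_{[0,h]}\bar X>u\big)+O(e^{-(1/2+\delta)u^2}),\qquad h=1,2.
$$

Next, we have
$$
\sum_i\mathbb P(A_i)-\sum_{i<j}\mathbb P(A_i\cap A_j)\le p_m\le\sum_i\mathbb P(A_i)-\sum_{i<m}\mathbb P(A_i\cap A_{i+1}).
$$
Since $\mathbb P(A_i\cap A_{i+1})=2p_1-p_2$, this gives
$$
p_m=p_1+(m-1)(p_2-p_1)+O\big(m^2e^{-(1/2+\delta)u^2}\big).
$$
By (13), both $p_1$ and $p_2-p_1$ equal $\Lambda(u)(1+o(1))$. For $r\ge2$, (14) gives $p_2-p_1=\Lambda(u)+O(e^{-(1/2+\delta)u^2})$, after decreasing $\delta$ if necessary. Dividing by $m\Lambda(u)$ completes the proof. ∎

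Let $\lambda$ be Lebesgue measure on $[0,T]$. We treat $Z_\lambda$ together with $X_T$, since it is needed in Section 5.

**LEMMA 5.** *Let $Y=X_T$ or $Y=Z_\lambda$. Put $M=\|Y\|_{\infty,[0,T]}/\sqrt v$ and $D=\ln(\theta T)$. As $T\to\infty$, the variable $M^2/2-D$ converges in distribution to $\Gamma$, and for fixed $p\ge1$,*
$$
\mathbb EM^p=\mathbb E\big(2(D+\Gamma)_+\big)^{p/2}\,\big(1+o(1/\ln T)\big).
$$
*For $r\ge2$ the term $o(1/\ln T)$ can be replaced by $O(T^{-c})$.*

*Proof.* In both cases the Hilbert space of $Y$ is a subspace of $W_2^k(0,T)$ with squared norm $P_{[0,T]}$. It contains all functions whose derivatives of orders $0,\dots,r$ vanish at both endpoints. We use only these two properties.

Let $I\subset[0,T]$ have length one. The Sobolev extension theorem gives $B(Y|_I)\subset C\,B(X|_I)$. By (4) and Gaussian concentration, there is $c_0>0$ such that
$$
\mathbb P\big(\|Y\|_{\infty,I}>u\sqrt v\big)\le Ce^{-c_0u^2},\qquad u\ge0. \tag{15}
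$$
Set $\eta=\min(\delta,c_0,1)/8$, $\ell=\lceil T^\eta\rceil$, and $m=\ell^2$.

For an interval $I$ of length $m$, let $I^+$ be its $\ell$-neighborhood. Choose a smooth function $0\le\chi_I\le1$ that equals $1$ on $I$, is supported in $I^+$, and satisfies $|\chi_I^{(j)}|\le C/\ell$ for $1\le j\le k$. By Leibniz' rule and (6),
$$
P_{I^+}(\chi_Ig)\le b^2P_{I^+}(g),\qquad b=1+C/\ell. \tag{16}
$$

This gives two comparisons. If $I^+\subset[0,T]$, then multiplication by $\chi_I$ shows that
$$
B(Y|_I)\subset b\,B(X|_I). \tag{17}
$$
For the opposite direction, take $\lfloor T/(m+2\ell)\rfloor$ intervals $I_i$ of length $m$ such that the $I_i^+$ lie in $[0,T]$ and have disjoint interiors. Let $\tilde X$ be the process on $\bigcup I_i$ made of independent copies of $X$, one on each interval. An element of $B(\tilde X)$ agrees on $I_i$ with a function $g_i$, where $\sum_iP_{\mathbb R}(g_i)\le1$. By (16), $\sum_i\chi_{I_i}g_i\in b\,B(Y)$. Hence
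$$
B(\tilde X)\subset b\,B\big(Y|_{\bigcup I_i}\big). \tag{18}
$$

Let $F(u)=\mathbb P(M\le u)$. We claim that, for large $T$,
$$
\big(1-p_m(u/b)\big)^{\lceil T/m\rceil}-C\ell e^{-c_0u^2}\le F(u)\le\big(1-p_m(bu)\big)^{\lfloor T/(m+2\ell)\rfloor}. \tag{19}
$$
The upper bound follows from (18) and (4). For the lower bound, cover $[\ell,T-\ell]$ by at most $\lceil T/m\rceil$ subintervals of length $m$. Royen's Gaussian correlation inequality [14] states that a centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. We apply it to the events that $|Y|\le u\sqrt v$ on these subintervals, and bound each factor by (17) and (4). The two end intervals are handled by (15). This proves (19).

Now consider the range
$$
U=\{u>0:\ \ln T\le u^2\le(4+4/c_0)\ln T\}.
$$
Uniformly on $U$ we have $\Lambda(b^{\pm1}u)=\Lambda(u)(1+O(\ell^{-1}\ln T))$. Each of the quantities $me^{-\delta u^2/b^2}$, $m\Lambda(u)$, and $\ell e^{-c_0u^2}$ is $O(T^{-\eta})$. Both exponents in (19) equal $(T/m)(1+O(1/\ell))$. Lemma 4 therefore gives, for $u\in U$,
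$$
e^{-(1+\alpha_T)T\Lambda(u)}-CT^{-\eta}\le F(u)\le e^{-(1-\alpha_T)T\Lambda(u)}. \tag{20}
$$
Here $0\le\alpha_T\to0$, and $\alpha_T=O(T^{-\eta/2})$ if $r\ge2$.

Substitute $x=u^2/2-D$. For $u\ge0$, the distribution function of $(2(D+\Gamma)_+)^{1/2}$ is $F_0(u)=\exp(-e^{-x})$. Also $T\Lambda(u)=\kappa e^{-x}$, where $\kappa=1$ for $r\ge1$ and $\kappa=u/\sqrt{2\ln T}$ for $r=0$. On $U$ we have $2^{-1/2}\le\kappa\le C$, and $\kappa\to1$ for each fixed $x$. By (20) and the mean value theorem,
$$
|F(u)-F_0(u)|\le C\big(\alpha_T+|\kappa-1|\big)\,e^{-x}\exp(-e^{-x}/2)+CT^{-\eta},\qquad u\in U. \tag{21}
$$
This proves the convergence in distribution.

The two $p$th moments differ by at most $p\int_0^\infty u^{p-1}|F-F_0|\,du$. To the left of $U$, both $F$ and $F_0$ are at most $e^{-c\sqrt T}$, by (20) and monotonicity. To the right of $U$, we have $1-F(u)\le CTe^{-c_0u^2}$ by (15), and $1-F_0(u)\le\theta Te^{-u^2/2}$. These two ranges contribute $O(T^{-c})$.

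On $U$ we have $u^{p-1}du=u^{p-2}dx$ and $u^2\asymp\ln T$. By (21) and dominated convergence, the contribution of $U$ is $o((\ln T)^{p/2-1})$. For $r\ge2$ it is $O(T^{-c})$. Since $\mathbb E(2(D+\Gamma)_+)^{p/2}\sim(2\ln T)^{p/2}$, the lemma follows. ∎

We can now prove part (ii) of the Main Theorem. Lemma 5 with $Y=X_T$ shows that $s_\infty^p(T)/E_p(T)=1+o(1/\ln T)$, with remainder $O(T^{-c})$ for $r\ge2$. For fixed $\sigma$ we have $\varepsilon=O(1/T)$, so part (i) gives the stated bounds on $\rho_n$. The variable $\Gamma$ has exponentially decaying tails, mean $\gamma$, and variance $\pi^2/6$. Taylor's formula thus yields
$$
\big(\mathbb E(D+\Gamma)_+^{p/2}\big)^{2/p}=D+\gamma+\frac{(p-2)\pi^2}{24D}+O(D^{-2}),
$$
and (3) follows. ∎

*Remark 3.* The same proof allows $\sigma$ to depend on $n$. Formula (3) holds whenever $T\to\infty$ and $T\ln T=o(n)$. The leading term $T^{-(r+1/2)}\sqrt{2v\ln T}$ is correct whenever $T\to\infty$ and $T=o(n)$. Nearly exact data, for which $T$ is of order $n$ or larger, are not covered by the upper bound.

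## 5. EQUIDISTANT OBSERVATIONS AND SMOOTHING SPLINES

The information $N_n^*$ places additional points near $t=1$. We finally show that the equidistant information $N_n$, with $t_i=i/n$, already achieves the accuracy of part (ii). It also asymptotically maximizes the probability of a small uniform error. For $x\in\mathbb R$ and large $n$, let
$$
u_n(x)=T^{-(r+1/2)}\sqrt{2v\,(\ln(\theta T)+x)} .
$$

**THEOREM 3.** *Fix $\sigma>0$ and $1\le p<\infty$. Then*
$$
e_\infty^p(r,\sigma;\varphi_{\rm spl},N_n)=e_\infty^p(r,\sigma;n)\big(1+o(1/\ln n)\big),
$$
*and for $r\ge2$ the remainder is $O(n^{-c})$. Moreover, for every $x\in\mathbb R$, the smoothing spline based on $N_n$ satisfies*
$$
\lim_{n\to\infty}\mathbb P\big(\|f-\varphi_{\rm spl}(y)\|_\infty\le u_n(x)\big)
=\lim_{n\to\infty}\Big(\sup_{N,\varphi}\mathbb P\big(\|f-\varphi(y)\|_\infty\le u_n(x)\big)\Big)=\exp(-e^{-x}).
$$
*The supremum is over all approximations and all adaptive information with at most $n$ observations.*

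*Proof.* Let $\mu$ correspond to $N_n$ as in (7). Since $Q_\lambda=P_{[0,T]}$, Lemma 1 gives
$$
(1-CT/n)Q_\lambda\le Q_\mu\le(1+CT/n)Q_\lambda .
$$
By (4), each of $\|Z_\mu\|_{\infty,[0,T]}$ and $\|Z_\lambda\|_{\infty,[0,T]}$ is stochastically bounded by $1+O(1/T)$ times the other. The first claim now follows from (7), Lemma 5 with $Y=Z_\lambda$, and part (ii) of the Main Theorem.

Multiplying $u_n(x)$ by $1+O(1/T)$ amounts to changing $x$ by $O(T^{-1}\ln T)$. Hence the same comparison and Lemma 5 give the limit $\exp(-e^{-x})$ for the spline. By Theorem 2, the supremum is at most
$$
\mathbb P\big(\|S_T\|_\infty\le(1+C/T)\,u_n(x)\big),
$$
which has the same limit by Lemma 5 with $Y=X_T$. ∎
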